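# Memory Spectra of the Non-Cooperative Rational Synthesis Problem

Claude

*Autonomous unpublished manuscript*

**Summary.** In the non-cooperative rational synthesis problem (NCRSP) for pure $t$-memory strategies, every player sees only the current vertex and the $t$ preceding ones. We ask for which $t$ a given game is a yes-instance, and call this set the *memory spectrum* of the game. For terminal reachability objectives, the spectra are exactly the sets whose unary encodings lie in $\Sigma_2^{\mathrm E}$, the second level of the linear-exponential hierarchy. For Muller objectives, with deviations also restricted to pure $t$-memory strategies, they are exactly those in $\Sigma_3^{\mathrm E}$. All of them occur in non-stochastic games with a fixed number of players. When $t$ is given in unary, the two problems are $\Sigma_2^{\mathrm{EXP}}$-complete and $\Sigma_3^{\mathrm{EXP}}$-complete, respectively. Finally, it is undecidable whether some $t$ gives the answer yes, even for non-stochastic games with terminal reachability objectives, where NCRSP for pure strategies with unbounded memory is decidable.

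## 1. Introduction

Rational synthesis looks for a strategy of a system whose environment consists of players with objectives of their own [6]. In the non-cooperative version, NCRSP, the system fixes her strategy first. She must then obtain a given payoff in every Nash equilibrium that the environment players can form against it [9].

Condurache et al. [3] studied NCRSP for pure strategies on non-stochastic games. With reachability objectives it is PSPACE-complete, and it is solvable in polynomial time for a fixed number of players (see also [4]). On stochastic games, Ummels and Wojtczak [14] proved the cooperative problem undecidable. Koide, Takata and Seki [10] showed that NCRSP for positional strategies and terminal reachability (TR) objectives is $\Sigma_2^p$-complete.

In [11], the same authors proposed $t$-memory strategies as a realistic class for which NCRSP stays decidable. For pure strategies and $t$ linear in the number of vertices, they proved PSPACE-hardness and membership in EXPSPACE. (Their summary says EXPTIME, but the bound in their theorem is EXPSPACE.) We know of no later improvement of either bound.

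A user of this model has to choose $t$. A larger $t$ gives the system more strategies, but it also gives the environment more equilibria. How can the answer for one fixed game depend on $t$? This paper determines all the possibilities.

- With TR objectives, the set of good $t$ can be any set in $\Sigma_2^{\mathrm E}$, and no other set. With Muller objectives and $t$-memory deviations, the class is $\Sigma_3^{\mathrm E}$ (Theorem 11). For example, there is a game without chance moves in which the system succeeds exactly when $t$ is prime.
- For unary $t$, the two problems are complete for $\Sigma_2^{\mathrm{EXP}}=\mathrm{NEXP}^{\mathrm{NP}}$ and for $\Sigma_3^{\mathrm{EXP}}$ (Theorem 12). This closes the gap left in [11].
- It is undecidable whether a good $t$ exists (Corollary 13). This holds for non-stochastic TR games with a fixed number of players, for which the problem with unbounded memory takes polynomial time.

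Bounded recall has long been studied in repeated games [13], and more recently in strategy logics [2]. The word *spectrum* is borrowed from finite model theory, where Jones and Selman [8] characterized the first-order spectra by nondeterministic exponential time.

Our proof uses several known ideas. Encoding satisfiability by positional equilibria follows [14, 10]. Testing whether two paths end in the same state by a quantified labelling is familiar from quantified CTL [12]. We also use tilings and the hardness result of Fortune, Hopcroft and Wyllie [7]. The new difficulty is that the game has perfect information and does not depend on $t$. It must measure the memory of the players exactly, and it must verify an exponentially large structure drawn by a system who sees every test being carried out.

## 2. Basic Definitions

In this section, we define games (Sect. 2.1), memory spectra (Sect. 2.2) and the complexity classes that we use (Sect. 2.3). We write $\mathbb N=\{0,1,2,\ldots\}$.

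### 2.1 Games and Strategies

We follow [11]. An *arena* is a finite directed graph on a vertex set $V$, with an initial vertex and with at least one successor for each vertex. Each vertex belongs to a player or to nature, who moves with fixed rational probabilities. Player 0 is the *system*, and the others form the *environment*. A vertex whose only successor is itself is a *terminal*.

A *TR objective* asks that a given set of terminals be reached. A *Muller objective* is a Boolean formula over $V$ that the set of vertices visited infinitely often must satisfy. TR objectives are special Muller objectives. A *stochastic multiplayer game* (SMG) is an arena with an objective for each player. It is an NSMG if nature has no vertex. The payoff $\mathit{Pay}_i$ is the probability that the objective of player $i$ holds.

The *window* of a history is its suffix of length $t+1$, or the whole history if that is shorter. A *pure $t$-memory strategy* chooses a successor as a function of the window. The windows form the *window arena*, on which these strategies are exactly the positional ones. Unless stated otherwise, all strategies below are pure $t$-memory strategies.

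### 2.2 Memory Spectra

A profile is a *0-fixed Nash equilibrium*, or simply an *equilibrium*, if no environment player gains by switching to another pure $t$-memory strategy. This is the convention under which [11] reduces the problem to the positional case. Remark 14 treats arbitrary deviations.

For a player with a TR objective, the two conventions agree. Against fixed strategies of the others she faces a Markov decision process (MDP) on the windows, and has an optimal positional strategy there [1]. We may therefore let such a player use arbitrary deviations.

Given a rational threshold $\mu$, a strategy $\sigma_0$ is *winning* if $\mathit{Pay}_0\ge\mu$ in every equilibrium that contains $\sigma_0$. Pure $t$-memory-NCRSP asks whether a winning strategy exists. The *memory spectrum* is
$$\mathrm{Spec}(\mathcal G,\mu)=\{t\in\mathbb N\mid \text{the system has a winning pure $t$-memory strategy}\}.$$
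We omit $\mu$ when $\mu=1$.

### 2.3 Complexity Classes

A language $L$ is in $\Sigma_\ell^{\mathrm E}$ if $u\in L$ is equivalent to a statement $\exists w_1\forall w_2\cdots\psi(u,w_1,\ldots,w_\ell)$, where the strings $w_i$ have length $2^{O(|u|)}$ and $\psi$ is decidable in time $2^{O(|u|)}$. Allowing a polynomial in the exponent gives $\Sigma_\ell^{\mathrm{EXP}}$. We identify $S\subseteq\mathbb N$ with the language $\{1^t\mid t\in S\}$.

## 3. Upper Bounds and Simple Spectra

We first prove the upper bounds, and then show that every finite set is a spectrum.

**Proposition 1.** *Pure $t$-memory-NCRSP with unary $t$ is in $\Sigma_2^{\mathrm{EXP}}$ for TR objectives and in $\Sigma_3^{\mathrm{EXP}}$ for Muller objectives. The spectrum of a fixed SMG is in $\Sigma_2^{\mathrm E}$ and $\Sigma_3^{\mathrm E}$, respectively.*

*Proof.* There are at most $(|V|+1)^{t+1}$ windows. Guess $\sigma_0$ and choose the strategies of the environment universally. Accept if $\mathit{Pay}_0\ge\mu$, and otherwise guess a profitable deviation. The payoffs of a profile are computed from the bottom strongly connected components by linear equations, in time polynomial in the window arena and the input. For TR objectives the last guess is unnecessary, because the value of a best response is given by a linear program [1]. □

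The games constructed in this paper are NSMGs with $\mu=1$ and have a common form. One environment player is the *guide*, and the others are *agents*. Vertices with a single successor belong to the guide. There are three kinds of named terminals, where $X$ is a set of agents.

- At $\top$, everybody wins.
- At $\langle X\rangle$, the agents in $X$ lose and all other players win.
- At the *alarm* $[X]$, the system and the agents in $X$ lose and all other players win.

Any other play is lost by everybody, except for one agent $K$ in the Muller case.

Every play visits a vertex of the guide that has an edge to $\top$, so every equilibrium ends in a named terminal. Consequently, **$\sigma_0$ is winning if and only if no equilibrium containing it ends in an alarm**. A profile ending in $[X]$ is an equilibrium if and only if no agent in $X$ has a winning deviation.

**Example 2.** From the initial vertex, the guide moves to $\top$ or to a vertex of agent $A$. Agent $A$ moves to $x_0$ or to a vertex of agent $B$, who moves to $x_0$ or to $[A,B]$. A path $x_0\ldots x_n$ follows, and at $x_n$ the guide chooses $\langle A\rangle$ or $\langle B\rangle$.

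If $t\le n$, the deviations of $A$ and $B$ reach $x_n$ with the same window, so one of them wins. If $t>n$, the guide can make each deviator lose. The spectrum is $\{0,\ldots,n\}$. □

**Example 3.** Let $n\ge1$. The guide moves to $\top$, to a vertex of $A'$, or to a vertex of $B'$. Agent $A'$ moves to $[A']$ or to $x_1$, and $B'$ moves to $[B']$ or to $x_1$. A path $x_1\ldots x_n$ follows, and at $x_n$ the system chooses $\langle A'\rangle$ or $\langle B'\rangle$.

The system must let the deviator win, so she must see who it was. The spectrum is $\{t\mid t\ge n\}$. □

**Lemma 4.** *The spectra of games of this form are closed under finite unions and intersections. In particular, every singleton is a spectrum.*

*Proof.* Put a new initial vertex in front of the disjoint union of the arenas. Two histories of a component have the same window if and only if they do after this vertex is prefixed. So the strategies within each component are unchanged. If the new vertex belongs to the system, we obtain the union of the spectra. If it belongs to the guide, we obtain the intersection. Singletons come from Examples 2 and 3. □

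## 4. Encoding Computations

In this section, we express membership in the exponential hierarchy by a large positional game (Sect. 4.1). We then describe that game by finitely many local conditions (Sect. 4.2).

### 4.1 Instances and Their Games

An *instance* $I=(\varphi,N)$ consists of a CNF formula $\varphi$ and a number $N$, where $N=0$ or $N\ge2$. The variables of $\varphi$ include $x_{ij}$ for all distinct $i,j\in\{1,\ldots,N\}$, so an assignment describes a digraph on $\{1,\ldots,N\}$. The instance is *positive* if every satisfying assignment describes a digraph with a simple cycle through 1 and 2. For $N=0$, this means that $\varphi$ is unsatisfiable.

**Proposition 5** ([7]). *Deciding whether a digraph has a simple cycle through two given vertices is NP-complete.*

**Lemma 6.** *Let $L\in\Sigma_3^{\mathrm E}$. There is a nondeterministic machine whose runs on $u$ all output an instance within $2^{O(|u|)}$ steps, such that $u\in L$ if and only if some run outputs a positive instance. If $L\in\Sigma_2^{\mathrm E}$, we may take $N=0$ in all instances. The same holds for $\Sigma_\ell^{\mathrm{EXP}}$ with $2^{\mathrm{poly}(|u|)}$ steps.*

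*Proof.* The machine guesses $w_1$. On the second level, it outputs a Cook–Levin formula for $\exists w_2\,\neg\psi$.

On the third level, the condition $\exists w_3\,\psi$ is an NP property of the padded triple $(u,w_1,w_2)$. By Proposition 5, it is equivalent to the existence of a simple cycle through 1 and 2 in a digraph $\Gamma(u,w_1,w_2)$ computable in polynomial time. Adding isolated vertices, we may assume that the number $N$ of vertices does not depend on $w_2$. The machine outputs a Cook–Levin formula stating that the $x_{ij}$ describe $\Gamma(u,w_1,w_2)$ for some $w_2$. □

For an instance $I$ with clauses $C_1,\ldots,C_s$, we define a game $H(I)$ between the guide and three agents $P_+,P_-,K$. Let $C_{s+1}$ denote the alarm $[P_+,P_-,K]$.

- The start vertex belongs to $K$. It has an edge to $C_1$ and, if $N>0$, an edge to $w_1$.
- At $C_i$ with $i\le s$, the guide selects a literal $x$ or $\neg x$ of the clause. This leads to a vertex of $P_+$ or $P_-$, respectively, with edges to $C_{i+1}$ and to the vertex $x$.
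- At $x$, the guide chooses *false* or *true*. False leads to $\langle P_-,K\rangle$. True leads to a vertex of $P_-$, who moves to $\top$ or to a vertex of $K$. From there $K$ can move to $\langle P_+,K\rangle$ and, if $x=x_{ij}$, to $w_j$.
- For $1\le i\le N$, the vertex $w_i$ belongs to $K$ and has edges to all the $x_{ij}$.

Agent $K$ also wins the plays that visit both $w_1$ and $w_2$ infinitely often.

**Lemma 7.** *$I$ is not positive if and only if $H(I)$ has a positional profile that ends in the alarm and admits no winning positional deviation of $P_+$, $P_-$ or $K$.*

*Proof.* Given such a profile, the choices of the guide at the variables form an assignment. If a selected literal were false, the corresponding agent would win by moving to its variable. So the assignment satisfies $\varphi$. If its digraph had a simple cycle through 1 and 2, then $K$ would win by following that cycle from $w_1$, whether or not $P_-$ interrupts by moving to $\top$.

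Conversely, take a satisfying assignment whose digraph has no such cycle. The guide follows the assignment and selects true literals. The agents follow the clauses to the alarm. Off this path, $P_-$ avoids $\top$ and $K$ moves to $\langle P_+,K\rangle$ wherever she can.

A deviation of $P_+$ or $P_-$ then ends in a terminal where she loses. Agent $K$ loses at every terminal that she can reach. A positional deviation of $K$ that visits $w_1$ and $w_2$ infinitely often would trace a simple cycle through 1 and 2. □

We normalize $H(I)$ without affecting Lemma 7. Replace each choice by a binary tree with the same owner, so that every non-terminal vertex has a first and a second successor, possibly equal. Then subdivide each edge that leaves a non-terminal vertex. Every vertex receives a *label* from a fixed finite set, consisting of:

- its owner, or the name of the terminal;
- a mark 1 or 2 if it is $w_1$ or $w_2$;
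- a *parity*, which is 1 for the subdividing vertices and 0 for the others.

### 4.2 Specifications

A *generator* is a nondeterministic one-tape machine $M$ whose runs on inputs $1^k$ all halt, each after *announcing* $H(I)$ for some instance $I$. Announcing means the following.

Each vertex of $H(I)$ has its own tape cell, and the start vertex has cell 0. These cells may carry *flags* of three kinds: a label flag, a source flag $\mathsf s_1$ or $\mathsf s_2$, and a target flag. Initially there is no flag, and there is never more than one flag of each kind. A label flag shows the label of its vertex, and every vertex carries one at some time. Source flags appear only on non-terminal vertices. Whenever a source flag $\mathsf s_i$ and a target flag are both present, the target is the $i$-th successor of the source. Every edge is shown in this way at some time.

A machine that outputs instances can be turned into a generator with polynomial overhead.

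We use the standard encoding of runs by tiles (see, e.g., [5]). There are polynomially many tiles in $|M|$, with horizontal and vertical fitting relations. Some are *bottom* tiles, and some of these are *corner* tiles. The right neighbour of a bottom tile is a bottom tile.

The tilings of $\mathbb N^2$ with a corner tile at the origin, and with bottom row $1^k$ followed by blanks, are the tableaux of the runs on $1^k$. Tile $(i,j)$ shows cell $i$ at time $j$, and the halting configuration is repeated forever. For a run of $T$ steps, tile $(i,j)$ depends only on $\min(i,T')$ and $\min(j,T')$, where $T'=T+k+2$.

Fix the set of *directions*
$$D=\{\mathsf{id},\mathsf r,\mathsf u,\mathsf n,\mathsf v,\mathsf h,\mathsf b,\mathsf p,\mathsf s_1,\mathsf s_2\}.$$
The *types* are *zero*, *one*, *succ*, *top*, the labels, and the tiles. A *model* is a finite set with a type for each element and a map $x\mapsto xa$ for each $a\in D$, subject to the following conditions. An equation $\alpha=\alpha'$ at $x$ means $x\alpha=x\alpha'$.

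- **(S1)** $x\,\mathsf{id}$ has the type of $x$. If $x$ has type *zero* or *one*, then $x\mathsf r$ has type *zero*. If $x$ has type *succ* or *top*, then $x\mathsf r$ has type *one* or *succ*.
- **(S2)** If $x$ has type *top*, then $x\mathsf u$ is a corner tile, and $\mathsf{un}=\mathsf r$ and $\mathsf p=\mathsf{uv}$ hold at $x$.
- **(S3)** If $x$ is a tile, then $x\mathsf r$ and $x\mathsf u$ are tiles that fit to its right and above it. The equations $\mathsf{ru}=\mathsf{ur}$, $\mathsf{uv}=\mathsf v$ and $\mathsf{rh}=\mathsf h$ hold at $x$.
- **(S4)** If $x$ is a bottom tile, then $x\mathsf n$ has type *zero* when $x$ shows a blank, and type *one* or *succ* when $x$ shows 1. The equations $\mathsf{rn}=\mathsf{nr}$ and $\mathsf{vb}=\mathsf u$ hold at $x$.
- **(S5)** If a tile $x$ shows a label flag, then $x\mathsf v$ has that label as its type. If it shows the source flag $\mathsf s_i$, then $\mathsf{vs}_i=\mathsf h$ holds at $x$. If it shows the target flag, then $\mathsf v=\mathsf h$ holds at $x$.

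Thus each type restricts the types of the successors, and imposes equations between words of length one or two.

The *value* $\mathrm{val}(x)$ is the least $k$ such that $x\mathsf r^k$ has type *zero*, or $\infty$ if there is none. Elements $x,y$ are *distinguishable* if $x\alpha$ and $y\alpha$ have different types for some $\alpha\in D^*$. A *copy* of $H(I)$ is a family of elements $x_\xi$, indexed by its vertices, such that $x_\xi$ has the label of $\xi$ as its type and $x_\xi\mathsf s_i=x_{\xi'}$ whenever $\xi'$ is the $i$-th successor of $\xi$.

**Lemma 8.**

(a) *Let $z$ be an element of type top and value $k+1$ in a model. Then $z\mathsf p$ is the start of a copy of $H(I)$ with pairwise distinguishable elements, where $I$ is the instance of some run of $M$ on $1^k$.*

(b) *Every run of $T$ steps on $1^k$, with $k\ge1$, has a model with $O((T+k)^2)$ elements and the following properties. It contains elements $\omega_0,\ldots,\omega_{k+1}$ of types zero, one, succ, …, succ, top, with $\omega_{i+1}\mathsf r=\omega_i$. The element $\omega_{k+1}\mathsf p$ starts a copy, with distinct elements, of the game announced by the run. The map $\mathsf{id}$ is the identity. Every successor of $\omega_i$ is one of $\omega_i$, $\omega_{i-1}$, $\omega_0$, $\omega_{k+1}\mathsf u$ and $\omega_{k+1}\mathsf p$.*

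*Proof.* (a) Put $g(i,j)=z\mathsf u\mathsf r^i\mathsf u^j$. By (S3), $g(i,j)\mathsf r=g(i+1,j)$, so the types of these elements tile $\mathbb N^2$. By (S2) and (S4), $g(i,0)\mathsf n=z\mathsf r^{i+1}$. Hence the bottom row is $1^k$ followed by blanks, and the tiling is the tableau of a run.

The map $\mathsf v$ is constant on each column, and $\mathsf h$ is constant on each row. For the vertex $\xi$ in cell $i$, put $x_\xi=g(i,0)\mathsf v$. By (S5) these elements form a copy, and by (S2) its start is $z\mathsf p$. Moreover, $x_\xi\mathsf b\mathsf u^{j-1}=g(i,j)$ for $j\ge1$. Taking a time $j$ at which $\xi$ carries the label flag distinguishes $x_\xi$ from every other element of the copy.

(b) Take the $\omega_i$, the vertices of $H(I)$, and the cells $(i,j)$ with $i,j\le T'$. The maps $\mathsf r$ and $\mathsf u$ on cells increase a coordinate, truncated at $T'$. Put $(i,0)\mathsf n=\omega_{\max(k-i,0)}$ and $\omega_{k+1}\mathsf u=(0,0)$, and let $\omega_{k+1}\mathsf p$ be the start vertex.

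Let $\mathsf v$ send column $i$ to the vertex in cell $i$, or to $(i,0)$ if there is none. Let $\mathsf b$ send that element to $(i,1)$. Let $\mathsf h$ send row $j$ to the vertex with the target flag at time $j$, or to the indicated successor if only a source flag is present. The maps $\mathsf s_i$ follow the edges, $\mathsf{id}$ is the identity, and all values not yet specified are $\omega_0$. Conditions (S1)–(S5) hold by construction. □

## 5. Realizing Spectra

In this section, we construct a game $\mathcal G(M,\beta,d)$ from a generator $M$ and integers $\beta\ge2$ and $d\ge1$. In a winning strategy, the system must draw a model whose elements are represented by windows. She must also attach to it a number that measures $t$.

### 5.1 The Construction

**Gadgets and links.** There is a *gadget* $(\tau,c)$ for each type $\tau$ and each *colour* $c\in\{0,\ldots,4\}$. There are also four *root gadgets* of colour 5. A gadget is a tree whose first vertex, the *head*, belongs to the guide, and whose leaves are terminals or *links*.

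A gadget of colour $c$ has exactly one link $(a,c')$ for each $a\in D$ and each $c'\in\{0,\ldots,4\}\setminus\{c\}$. In a root gadget, only $a=\mathsf{id}$ occurs. Gadgets also have *spare links*, introduced below.

A link may be *closed* to some agents. It begins with a path that has one vertex of each of these agents, and each of those vertices has an extra edge to $\top$. Thus an agent can win whenever the play enters a link that is closed to her. The link ends in a vertex of the system, which has a self-loop. There she can choose a type $\tau'$ and enter the *corridor* of $(\tau',c')$ at any of its vertices. For a link $(a,c')$ of $(\tau,c)$, the type $\tau'$ must be one that (S1)–(S5) allow for the $a$-successor of $\tau$.

The corridor of a gadget consists of $\beta+1$ vertices of the system, named $0,\ldots,\beta-1,\#$. Each has an edge to every vertex of the corridor and to the head. So the system writes a word of her choice before the play reaches the head.

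**Checks.** A *route* from colour $c_0$ is a word $(a_1,c_1)$ or $(a_1,c_1)(a_2,c_2)$ of links, where the colours $c_0,c_1,c_2$ are distinct. These are the *colours of the route*, and $a_1$ or $a_1a_2$ is the word that it *spells*.

A *check* $\gamma=(c_0,\rho,\rho')$ consists of two routes from $c_0$ with the same last colour. It has three agents: $F_\gamma$, an agent $Q_\gamma$ with route $\rho$, and an agent $Q'_\gamma$ with route $\rho'$. A gadget of colour $c_0$ *carries* the following checks:

- all *twin checks*, in which $\rho=(a,c_1)(a',c_2)$ and $\rho'=(a,c_1')(a',c_2)$, where $c_1=c_1'$ is allowed and $a=\mathsf{id}$ in a root gadget;
- for a gadget $(\tau,c_0)$, all checks whose routes spell the two sides of an equation of $\tau$.

For each check that it carries, the gadget has a spare link to the last colour of the routes. On a spare link the system may choose any type.

The remaining agents are $P_+,P_-,K$, the agents $A,B,A',B'$, and three agents $R,P_0,P_1$.

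**The ruler.** The initial vertex belongs to the guide and leads to $\top$ or to a vertex of $A$. The next moves are as follows.

- $A$ moves to a vertex of $A'$ or to a vertex of $B$.
- $B$ moves to a vertex of $B'$ or to $[A,B]$.
- $A'$ moves to $y_1$ or to $[A']$.
- $B'$ moves to $y_2$ or to $[B']$.

The ruler has the edges
$$y_1,y_2\to q_1\to q_2\to q_3,\qquad q_3\to q_1,\qquad q_3\to q_4 .$$
The vertices $y_1,y_2,q_2$ belong to $P_0$ and have *parity* 0. The vertex $q_1$ belongs to $P_1$, the vertex $q_4$ belongs to the guide, and both have parity 1. The vertex $q_3$ belongs to the system.

Each of $y_1,y_2,q_1,q_2,q_4$ has an *exit* edge to the head of a root gadget, which inherits its parity. The vertices $y_1$ and $y_2$ share one root gadget, and the other three have their own. On the links $(\mathsf{id},c)$ of a root gadget, the system must choose the type *one* after $y_1$ or $y_2$, *succ* after $q_1$ or $q_2$, and *top* after $q_4$.

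Two further paths leave $q_4$. The *short path* has $d$ vertices, and at the last one the system chooses $\langle A'\rangle$ or $\langle B'\rangle$. The *long path* has $d+1$ vertices, and at the last one the guide chooses $\langle A\rangle$ or $\langle B\rangle$.

**The inside of a gadget.** A gadget of colour $c$ has three consecutive parts.

1. At the head, the guide goes on or moves to a terminal. The available terminals are $\langle F_\gamma\rangle,\langle Q_\gamma\rangle,\langle Q'_\gamma\rangle$ for every check $\gamma$ with last colour $c$. If $c=0$, the terminals $\langle R\rangle,\langle P_0\rangle,\langle P_1\rangle$ are also available.
2. For each carried check $\gamma$ there are three vertices in a row. First $F_\gamma$ takes the spare link or goes on. Then $Q_\gamma$ moves to $[F_\gamma,Q_\gamma]$ or goes on. Then $Q'_\gamma$ moves to $[F_\gamma,Q'_\gamma]$ or goes on.
3. At the *selector*, the guide chooses one of the links $(a,c')$.

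Part 3 is modified in two cases.

- In a root gadget of parity $i$ other than that of $q_4$, two vertices precede the selector. First $R$ takes the link $(\mathsf{id},0)$ or goes on. Then $P_i$ moves to $[R,P_i]$ or goes on. The selector offers the remaining links.
- Suppose the gadget is $(\tau,c)$, where $\tau$ is a label of parity $c$. If $\tau$ names a terminal, the selector has an extra edge to that terminal. Otherwise the links $(\mathsf s_1,1-c)$ and $(\mathsf s_2,1-c)$ start at a *move vertex*, which is a successor of the selector and belongs to the owner named in $\tau$.

**Closed links.** No link is closed to $R$ or to any $F_\gamma$. Every link is closed to $A,B,A',B'$. For the other agents the rules are as follows.

- For $Q_\gamma$ or $Q'_\gamma$, consider the gadgets whose colour is a colour of her route. All their links are closed to her, except the link that is the next step of her route from that colour, if there is one. The links of all other gadgets are open.
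- For $P_i$, the only open links are $(\mathsf{id},2)$ in root gadgets of parity $i$, $(\mathsf{id},1)$ in root gadgets of parity $1-i$, $(\mathsf r,1)$ in colour 2, and $(\mathsf r,0)$ in colour 1.
- For $P_+,P_-,K$, the only open links are $(\mathsf{id},1)$ in the root gadget of $q_4$, $(\mathsf p,0)$ in $(\mathit{top},1)$, and the links that start at move vertices.

Finally, $K$ also wins if the play visits infinitely often both a move vertex with mark 1 and a move vertex with mark 2. If all instances of $M$ have $N=0$, we omit this condition, and all objectives are TR objectives.

The game is computable in time polynomial in $|M|+\beta+d$. The number of checks is an absolute constant. Hence the number $k_0$ of players is an absolute constant, and so is a bound $\Lambda$ on the distance from a head to the last vertex of any of its links.

### 5.2 What a Winning Strategy Must Contain

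**Lemma 9.** *If $t\in\mathrm{Spec}(\mathcal G(M,\beta,d))$, then $t=3m+d+1$ for some $m\ge1$, and some run of $M$ on $1^{2m+1}$ has a positive instance.*

*Proof.* Fix a winning strategy $\sigma_0$. In each step we describe a profile that ends in an alarm, and use the fact that it is not an equilibrium. Choices that we do not prescribe are arbitrary.

**Step 1: measuring $t$.** Consider the profile that ends in $[A']$, in which nobody takes an exit and the guide chooses the short path. Agent $A'$ must win by deviating. So after $y_1$ the system moves to $q_4$ after some number $m_1\ge1$ of rounds of the cycle, and then chooses $\langle B'\rangle$. Likewise, after $y_2$ she makes $m_2\ge1$ rounds and chooses $\langle A'\rangle$. Hence the two windows at the end of the short path differ.

Next consider the profile that ends in $[A,B]$, in which $A'$ and $B'$ enter the ruler, nobody takes an exit, and the guide chooses the long path. If the two windows at its end differed, the guide could make each deviator lose. So they coincide.

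Let $m=\min(m_1,m_2)$. The longest common suffix of the two histories that end in $q_4$ has length $3m+1$. Therefore
$$3m+1+d<t+1\le 3m+2+d,$$
that is, $t=3m+d+1$.

Fix a passage through the ruler with $m$ rounds. Its windows are pairwise distinct, since otherwise it would cycle forever. Number its vertices that have an exit by *positions* $0,\ldots,2m+1$. Position $j$ has parity $j\bmod 2$.

**Step 2: extracting a model.** A *node* is a window that ends in a head. Let $o_j$ be the node reached by the exit at position $j$. For a node $x$ and a link $e$ of its gadget, let $x\cdot e$ be the next node when the environment steers the play through $e$ and the system follows $\sigma_0$. It is undefined if the play never reaches another head.

*Claim A.* Let the gadget of $x$ carry $\gamma$, and let $\rho$ be one of the routes of $\gamma$. Suppose that $x$ is some $o_j$, or that $x$ is reached from some $o_j$ without passing earlier through a gadget whose colour is a colour of $\rho$. Then $x\cdot\rho$ is defined, and it equals the node reached from $x$ by the spare link of $\gamma$.

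To prove this, let $Q$ be the agent of $\gamma$ with route $\rho$. Take the given path to $x$ in the window arena and delete its cycles. It contains no vertex of $F_\gamma$ or $Q$. Let the environment follow this path and then proceed to the alarm $[F_\gamma,Q]$ in the gadget of $x$.

Each of the two agents has one alternative. Let the environment steer the deviation of $F_\gamma$ through the spare link, and that of $Q$ along $\rho$. The colours of $\rho$ are distinct and do not occur earlier on the path, so these prescriptions are compatible. Neither deviator meets a further choice of her own.

At the head of the last colour, let the guide move to $\langle F_\gamma\rangle$ or $\langle Q\rangle$, respectively. A deviator who never reaches that head also loses. Unless both reach the same node, we have defined an equilibrium. This proves Claim A.

A *lift* of a word $\alpha\in\mathsf{id}\,D^*$ is a sequence of links that spells $\alpha$ and has distinct consecutive colours.

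*Claim B.* For every $o=o_j$, every lift of $\alpha$ is defined from $o$. Its end node depends only on $\alpha$ and on the last colour $c$. We denote this node by $o[\alpha,c]$.

For $|\alpha|\le2$, apply Claim A to the twin checks at $o$. Now let $\alpha=\alpha'aa'$ with $\alpha'$ nonempty, and take two lifts whose last two colours are $c_1,c_2$ and $c_1',c_2$. Choose $c_0\le4$ outside $\{c_1,c_1',c_2\}$ and put $x=o[\alpha',c_0]$. By induction, it suffices to show that
$$x\cdot(a,c_1)(a',c_2)=x\cdot(a,c_1')(a',c_2),$$
with both sides defined.

Two of the five colours do not occur in the first route. By induction, $x$ is reached by a lift of $\alpha'$ that alternates between these two colours until its last step. So Claim A applies to the first route, and in the same way to the second. This proves Claim B.

Let $X$ be the finite set of tuples $o_j[\alpha]=(o_j[\alpha,c])_{c\le4}$. For $x\in X$ define $xa$ by
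$$(xa)_c=x_{c'}\cdot(a,c)\qquad\text{for any } c'\ne c.$$
By Claim B this is well defined, and $o_j[\alpha]a=o_j[\alpha a]$.

Any two components of a tuple have a common $\mathsf{id}$-successor. By (S1) they have the same type, which we take as the type of the tuple. The restrictions on the types of successors are enforced by the arena.

For an equation at $x$ and a colour $c$, take a check whose routes spell its two sides and end in colour $c$. Claim A applies at the component of $x$ with the starting colour, again by an alternating lift. So the two sides have the same $c$-th component. Therefore $X$ is a model.

The type of $x\alpha$ can be read by following links from any component of $x$. This gives the following fact.

> ($\ast$) If $x_c$ and $x'_c$ have the same type and the same successors under all links $(a,c')$, in particular if $x_c=x'_c$, then $x$ and $x'$ are not distinguishable.

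**Step 3: the ruler counts.** Put $z_j=o_j[\mathsf{id}]$. We show by induction that $\mathrm{val}(z_j)=j+1$. The element $z_0$ has type *one*, so its value is 1. Assume the statement up to some $j\le2m$, and let $i=j\bmod2$. Define a profile as follows.

- The environment follows the fixed passage. It takes no exit before position $j$, and takes the exits at positions $j$ and $j+1$.
- In root gadgets of parity $i$, it steers to the vertex of $P_i$, who chooses $[R,P_i]$.
- Apart from that, in gadgets of colours 5, 2 and 1, it steers through the link that is open to $P_i$.
- At heads of colour 0, the guide chooses $\langle R\rangle$ at the node $(z_j)_0$, and $\langle P_i\rangle$ at all other nodes.

The only deviation of $R$ is the link $(\mathsf{id},0)$ from $o_j$. We let the environment steer through this link too, so the deviation ends in $\langle R\rangle$. Hence $P_i$ has a winning deviation, and it must reach $(z_j)_0$.

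The nodes of colour 0 that $P_i$ can reach are $(z_{j+1}\mathsf r)_0$ and the nodes $(z_{j'}\mathsf{rr})_0$ with $j'\le j$ of parity $i$. The elements $z_{j'}\mathsf{rr}$ have value less than $j+1$, so ($\ast$) excludes them. Thus $(z_{j+1}\mathsf r)_0=(z_j)_0$. By ($\ast$), $z_{j+1}\mathsf r$ has value $j+1$. Since $z_{j+1}$ does not have type *zero*, its value is $j+2$.

**Step 4: the instance is positive.** The element $z_{2m+1}$ has type *top* and value $2m+2$. By Lemma 8(a), $z_{2m+1}\mathsf p$ starts a copy $(x_\xi)$ of $H(I)$, where $I$ is the instance of a run on $1^{2m+1}$. Represent a vertex $\xi$ of parity $c$ by the node $(x_\xi)_c$.

We need distinct non-terminal vertices to give distinct windows at their move vertices. Suppose that two of these nodes give the same window there. Every link is closed to at least four agents, so the system's vertex on each link $(a,c')$ is farther from the head than the move vertex is. The two windows therefore agree at all those vertices as well, and the two nodes have the same successors. By ($\ast$), this contradicts distinguishability.

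Suppose that $I$ is not positive, and take a profile of $H(I)$ as in Lemma 7. Let the environment take the exit at position $2m+1$, followed by the links $(\mathsf{id},1)$ and $(\mathsf p,0)$. From each representing node, let it steer to the named terminal or to the move vertex. At the move vertex it copies the profile and steers through the chosen link.

The play ends in $[P_+,P_-,K]$. The only choices that these three agents meet, even after a deviation, are at move vertices. Their deviations are thus positional deviations in $H(I)$, and none of them wins. This is an equilibrium ending in an alarm, a contradiction. □

### 5.3 Constructing a Winning Strategy

**Lemma 10.** *Let $d\ge\Lambda+5$, $m\ge1$ and $t=3m+d+1$. Suppose that a run of $M$ on $1^{2m+1}$ has a positive instance $I$, and that its model from Lemma 8(b) has at most $\beta^m$ elements. Then $t\in\mathrm{Spec}(\mathcal G(M,\beta,d))$.*

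*Proof.* Number the elements of the model from 0. Begin with $\omega_0$, $\omega_{2m+2}\mathsf u$ and $\omega_{2m+2}\mathsf p$, and continue with $\omega_{2m+2},\omega_{2m+1},\ldots,\omega_1$. Let $\nu(x)$ be the number of $x$ written in base $\beta$. Then $|\nu(x)|\le m$ for all $x$. Moreover, $|\nu(x)|\le2m+5-j$ if $x$ is $\omega_{j+1}$ or one of its successors.

Let
$$W(x)=\nu(x)\,\#^{\,t-2|\nu(x)|}\,\nu(x),$$
a word of length $t$. Write $(x,c)$ for the window that consists of $W(x)$, written in the corridor of colour $c$ for the type of $x$, followed by the head.

**The strategy.** In the ruler, the system makes exactly $m$ rounds. At the end of the short path, she chooses $\langle B'\rangle$ after $y_1$ and $\langle A'\rangle$ after $y_2$. The vertex $y_1$ or $y_2$ is visible at all these decisions, since $3m+1+d=t$.

On a link $(a,c')$ from $(x,c)$, she writes $W(xa)$ and so reaches $(xa,c')$. On a spare link she writes $W(x\alpha)$, where $\alpha$ is the word spelled by the first route of the check. In the root gadget entered at position $j$, she acts in the same way with $x=\omega_{j+1}$.

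We verify that this is a $t$-memory strategy. Suppose that she is writing $W(x')$. Once the first $\#$ is written, the window shows $\nu(x')$ and the number of letters written so far. Before that, the current vertex is at most $\Lambda+|\nu(x')|$ steps after the previous head, and there are two cases.

- If that head is the node $(x,c)$, the window contains the suffix $\#\nu(x)$ of $W(x)$, because $\Lambda+2m+1\le t$.
- If it is the root at position $j$, then it is at most $m+j+1$ steps after $y_1$ or $y_2$. That vertex is still visible, because $(m+j+1)+\Lambda+(2m+5-j)\le t$.

In both cases the window also shows the link, so it determines $x'$.

**No equilibrium ends in an alarm.** Take a profile that contains this strategy and ends in an alarm. In the deviations below, the deviator moves to $\top$ whenever a closed link allows her to.

*The alarms $[A']$, $[B']$ and $[A,B]$.* Let the agents concerned deviate towards the ruler. Each of the four agents wins if the play takes an exit. Agents $A'$ and $B'$ win on the long path, and they win on the short path by the choice of the system. Agents $A$ and $B$ win at $[A']$, at $[B']$ and on the short path. If both of their deviations reach the end of the long path, they reach it with the same window, so one of them wins.

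*An alarm $[F_\gamma,Q]$, with $Q\in\{Q_\gamma,Q'_\gamma\}$.* Let $F_\gamma$ take the spare link of the gadget in which the alarm is reached. She wins or reaches a node $x'$.

Let $Q$ go on instead of choosing the alarm. Before she reaches the last colour of her route, she wins at every terminal and on every link off the route. Since the equations hold in the model, she wins or reaches the same node $x'$.

Suppose both reach $x'$. If the guide chooses $\langle Q\rangle$ there, then $F_\gamma$ wins. Otherwise $Q$ wins, because all other terminals of this gadget are winning for her and all its links are closed to her.

*An alarm $[R,P_i]$.* It is reached after the exit at a position $j\le2m$ of parity $i$. By taking her link, $R$ wins or reaches $(\omega_{j+1},0)$.

Let $P_i$ skip this exit, take the next exit that she owns, and decline the alarm. She wins on the short and long paths. Otherwise the play exits at position $j+1$ or $j+2$. She then wins unless the play follows the links open to her. These lead to $(\omega_{j+2}\mathsf r,0)$ or to $(\omega_{j+3}\mathsf{rr},0)$, and both equal $(\omega_{j+1},0)$. As in the previous case, one of the two agents wins.

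*The alarm $[P_+,P_-,K]$.* If the play enters a link closed to these agents, they have a winning deviation. Otherwise it reaches $(\omega_{2m+2}\mathsf p,0)$ and then follows the copy of $H(I)$.

The choices at the move vertices define a positional profile of $H(I)$ that ends in the alarm. By Lemma 7, one of the three agents has a winning positional deviation in $H(I)$. She can copy it with $t$-memory, since the window at a move vertex shows the name of the current element. Either the resulting play mirrors the winning play of $H(I)$, or it leaves that play. In the second case it enters a closed link or a terminal at which she wins. □

## 6. Spectra and Complexity

We now combine Lemmas 9 and 10. Put $d_0=\Lambda+5$, and recall that $k_0$ is an absolute constant.

**Theorem 11.** *For every $S\subseteq\mathbb N$, the following are equivalent.*

1. *$S=\mathrm{Spec}(\mathcal G,\mu)$ for some SMG $\mathcal G$ with TR objectives and some rational $\mu$.*
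2. *$S=\mathrm{Spec}(\mathcal G,1)$ for some NSMG $\mathcal G$ with TR objectives and $k_0$ players.*
3. *$S\in\Sigma_2^{\mathrm E}$.*

*The same holds with Muller objectives in 1 and 2, and $\Sigma_3^{\mathrm E}$ in 3.*

*Proof.* Clearly 2 implies 1, and 1 implies 3 by Proposition 1. Assume 3, and take the machine for $S$ from Lemma 6.

For $d\in\{d_0,d_0+1,d_0+2\}$, let $M_d$ be a generator that, on input $1^{2m+1}$, runs this machine on $1^{3m+d+1}$ and announces the resulting game. Its runs have $2^{O(m)}$ steps. So for a sufficiently large $\beta$, their models have at most $\beta^m$ elements for all $m\ge1$. By Lemmas 9 and 10,
$$\mathrm{Spec}(\mathcal G(M_d,\beta,d))=S\cap\{3m+d+1\mid m\ge1\}.$$
The union of these three spectra is $S\cap\{t\mid t\ge d_0+4\}$. By Lemma 4 we can form this union and add the finitely many remaining elements of $S$. On the second level all instances have $N=0$, so the objectives are TR objectives. □

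**Theorem 12.** *With $t$ given in unary, Pure $t$-memory-TR-NCRSP is $\Sigma_2^{\mathrm{EXP}}$-complete and Pure $t$-memory-Muller-NCRSP is $\Sigma_3^{\mathrm{EXP}}$-complete. Both lower bounds hold for NSMGs with $k_0$ players, $\mu=1$ and $t=|V|$.*

*Proof.* Membership is Proposition 1. Let $L$ be in the relevant class, and let $u$ be an input. Let $M_u$ erase its own input, write $u$, run the machine of Lemma 6, and announce the resulting game. The size of $M_u$ is polynomial in $|u|$.

The runs of $M_u$ on $1^{2m+1}$ take at most $2^{\mathrm{poly}(|u|)}+O(m)$ steps. We can therefore choose $m$ polynomial in $|u|$ so that their models have at most $2^m$ elements, and so that $m$ exceeds the number of vertices of $\mathcal G(M_u,2,d_0)$. Put $t=3m+d_0+1$.

By Lemmas 9 and 10, $u\in L$ if and only if $t\in\mathrm{Spec}(\mathcal G(M_u,2,d_0))$. Adding unreachable terminals makes $|V|=t$. □

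**Corollary 13.** *For NSMGs with TR objectives, $k_0$ players and $\mu=1$, deciding whether the spectrum is nonempty is $\Sigma_1^0$-complete. Deciding whether it contains all sufficiently large $t$ is $\Sigma_2^0$-complete.*

*Proof.* The upper bounds hold because $t\in\mathrm{Spec}(\mathcal G)$ is decidable. For a deterministic machine $Z$ with an output tape, let $S_Z$ be the set of $t$ such that $Z$, started on the empty input, prints a symbol at step $t$.

Both $S_Z$ and its complement are decidable within a polynomial time bound that is computable from $Z$. The proof of Theorem 11 therefore yields, effectively in $Z$, games with these two spectra. The set $S_Z$ is nonempty if and only if $Z$ ever prints, which is $\Sigma_1^0$-complete. Its complement is cofinite if and only if $Z$ prints finitely often, which is $\Sigma_2^0$-complete. □

In particular, no computable function of the game bounds the least element of a nonempty spectrum.

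**Remark 14.** Suppose that equilibria must resist arbitrary deviations, while the strategies of the profile remain pure $t$-memory strategies. The results for TR objectives are unchanged. Muller objectives then also give exactly $\Sigma_2^{\mathrm E}$ in Theorem 11 and $\Sigma_2^{\mathrm{EXP}}$-completeness in Theorem 12.

The lower bounds follow from the TR case. For the upper bounds, we compute best responses by end components [1]. For each $U\subseteq V$ that satisfies the deviator's formula, restrict her MDP to the windows whose last vertex is in $U$. Keep the maximal end components whose last vertices cover $U$. The value of a best response is the maximal probability of reaching a component that was kept for some $U$. This takes $2^{|V|}$ times polynomial time in the window arena and the input, so the third quantifier in Proposition 1 is not needed.

## 7. Conclusion

This paper studied how the answer of NCRSP for pure $t$-memory strategies depends on $t$. Sections 4 and 5 showed that a fixed non-stochastic game can measure $t$ and force the system to draw an exponentially long computation. In Sect. 6, the memory spectra were shown to be the sets in $\Sigma_2^{\mathrm E}$ for TR objectives, and the sets in $\Sigma_3^{\mathrm E}$ for Muller objectives with $t$-memory deviations. The same construction gave the exact complexity for unary $t$, and the undecidability of the existence of a suitable $t$.

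Our number $k_0$ of players is large, and we made no attempt to reduce it. The least number of players for which these results hold remains open. We also considered only pure strategies, and characterizing the spectra for probabilistic $t$-memory strategies is a natural next problem.
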